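# A polynomial lower bound for randomized algorithms that solve linear programs through Newton systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Mizuno shows that polynomially many Newton systems suffice either to solve a primal-dual pair of linear programs approximately, or to prove that a given box contains no optimal solutions. In this paper, we show that polynomially many are also necessary in the worst case. The result holds for every algorithm, deterministic or randomized, that accesses the constraint matrix only through Newton systems and matrix-vector products. The scaling matrices and right-hand sides are arbitrary, the answers are exact, and the algorithm need not follow any path. Let $n$ be the number of variables and let $\ln n\le K\le n^{\gamma_0}$, where $\gamma_0>0$ is a small absolute constant. For large $n$, we construct problems with optimal solutions in the box on which $K$ such operations leave a relative $\ell_1$-infeasibility of $\Omega(1/(K^2\ln n))$. We also give an algorithm whose error is $O(1/K^2)$ for every $n$, so the lower bound is sharp up to the factor $\ln n$.

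**Key Words:** Linear Programming, Interior-Point Algorithm, Newton System, Lower Bound, Randomized Algorithm.

**Abbreviated Title:** A lower bound on Newton systems for LP.

## 1 Introduction

Kojima, Megiddo and Mizuno [11] prove global convergence of a primal-dual infeasible interior-point algorithm, and Zhang [25] obtains a polynomial bound for feasible problems. Mizuno [16] removes the feasibility assumption. Given a radius $\rho$, his predictor-corrector algorithm finds approximate optimal solutions, or shows that no optimal solutions lie in the $\ell_\infty$-box of that radius. It solves $O(nL')$ Newton systems, where $L'$ is the logarithm of the required reduction in the residuals and the duality gap. Ye, Todd and Mizuno [24] lower the factor $n$ to $\sqrt n$ by a self-dual embedding. Lee and Sidford [12] use adaptive weights and random right-hand sides to replace $n$ by the rank, up to logarithms. The counts observed in practice are far below these bounds (see for example [15]). So one may ask whether a better use of Newton systems could give a bound polynomial in $\ln n$ and $L'$.

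The published lower bounds that we know do not settle this question. Todd and Ye [20] treat a class of long-step primal-dual algorithms. Deza, Nematollahi and Terlaky [6] and Allamigeon, Benchimol, Gaubert and Joswig [1] treat algorithms that stay near the path of centers. Allamigeon, Gaubert and Vandame [2] allow the path of any self-concordant barrier. All these results restrict where the iterates may go. Information-based lower bounds, such as those of Nemirovsky [17], Ouyang and Xu [18], and Diakonikolas and Kornowski [8], have no such restriction, but they concern matrix-vector products. Woodworth and Srebro [22] also allow proximal steps in the Euclidean metric. A Newton system is a projection in a metric that the algorithm chooses, and that metric may be arbitrarily ill-conditioned.

In this paper, we answer the question in the negative for all algorithms that access the constraint matrix through Newton systems and matrix-vector products. Even with randomization, $n^{\Omega(1)}$ of these operations are needed to reduce the primal residual by a factor $n$. The exponent is small, and we do not show that $\sqrt n$ is optimal. Nor does the result apply to algorithms that inspect the matrix in other ways. On the other hand, the dependence on the accuracy is sharp up to a logarithm. We show this in section 4 by an algorithm that reaches relative $\ell_1$-accuracy $\epsilon$ with $O(\epsilon^{-1/2})$ Newton systems.

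The main step is Lemma 3.5. It compares an exact weighted projection on a random subspace with a single noisy linear observation, uniformly in the weights. Its proof combines the Kac–Rice computation [3] with the auxiliary problem of Gordon's comparison method [9, 19]. Conditioning a Gaussian matrix on earlier answers is familiar from [4, 5], hidden chains are standard in oracle lower bounds [17, 22], and hiding a signal by matching moments is used in [7].

## 2 A lower bound on the number of Newton systems

We consider the pair

$$
\text{(P)}\quad \min\{c^Tx : Ax=b,\ x\ge 0\},\qquad
\text{(D)}\quad \max\{b^Ty : A^Ty+z=c,\ z\ge 0\},
$$

where $A$ is an $m\times n$ matrix of rank $m$. We write $e$ for a vector of ones, $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $x_+$, $x_-$ for positive and negative parts. A *Newton system* is

$$
\begin{pmatrix}A&0&0\\0&A^T&I\\I&0&D\end{pmatrix}
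\begin{pmatrix}\Delta x\\ \Delta y\\ \Delta z\end{pmatrix}
=\begin{pmatrix}r_p\\ r_d\\ r_c\end{pmatrix}, \tag{1}
$$

where $D$ is symmetric and positive definite. The algorithms in [11, 16] take $D=\mathrm{diag}(x_i/z_i)$.

A *Newton algorithm* receives $m$, $n$, $b$, $c$ and a radius $\rho>0$. It learns about $A$ only through *calls*. A call returns one of the following:

- the solution of (1), for a matrix $D$ and a right-hand side chosen by the algorithm;
- the product of $A$ or $A^T$ with a vector chosen by the algorithm.

The answers are exact. Each call, and the output, may be any measurable function of the input, the earlier answers and random numbers.

We say that $x$ is *$\epsilon$-feasible* if

$$
x\ge 0\quad\text{and}\quad \|x-x'\|_1\le \epsilon n\rho\ \text{ for some } x' \text{ with } Ax'=b .
$$

If (P) has a feasible point with $\|x\|_\infty\le\rho$, then the usual initial point $\rho e$ is $1$-feasible. The following theorem is our main result, and section 3 is devoted to its proof.

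**Theorem 2.1** *There are absolute constants $\gamma_0\in(0,1/3)$, $\gamma_1>0$ and $n_0$ with the following property. Let $n\ge n_0$, $\rho>0$, and let $K$ be an integer with $\ln n\le K\le n^{\gamma_0}$. Then there is a probability distribution on pairs* (P), (D) *with $n$ variables such that:*

*(i) every pair has $AA^T=I$, $c=0$, and optimal solutions with $\|(x^*,z^*)\|_\infty\le\rho$;*

*(ii) for $\epsilon=\gamma_1/(K^2\ln n)$, every Newton algorithm that makes at most $K$ calls outputs an $\epsilon$-feasible point with probability at most $1/100$.*

In terms of the residual used in [11, 16], we obtain the next statement.

**Corollary 2.2** *Let $n$ be sufficiently large. Suppose that, on every pair having optimal solutions with $\|(x^*,z^*)\|_\infty\le\rho$, a Newton algorithm finds with probability at least $1/2$ a point $x\ge0$ such that*

$$
\|Ax-b\|\le \|A(\rho e)-b\|/n .
$$

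*Then it makes more than $n^{\gamma_0}$ calls in the worst case.*

**Proof:** Take $K=\lfloor n^{\gamma_0}\rfloor$. For the pairs in Theorem 2.1, $\|Ax-b\|$ is the Euclidean distance from $x$ to $\{x':Ax'=b\}$, and $\|A(\rho e)-b\|\le\rho\sqrt n$. So the output is $(1/n)$-feasible with probability at least $1/2$, and $1/n\le\gamma_1/(K^2\ln n)$. □

In particular, no Newton algorithm has a bound of the form $n^{o(1)}(L')^{O(1)}$ on its number of calls.

## 3 Proof of the Theorem

We first construct the problems and reduce the theorem to a statement about projections, Lemma 3.3. Then we prove that statement. Let

$$
q=3K+2,\quad k=2q+1,\quad \Theta=3\sqrt{k\ln n},\quad \delta=(10k\Theta)^{-2},\quad r=\lfloor n/k^{16}\rfloor,\quad \eta=n^{-1/3}.
$$

Since $\ln n\le k$, we have $\Theta\le 3k$ and $\sqrt\delta\ge 1/(30k^2)$. By scaling $b$, we may assume $\rho=2\Theta$.

The symbol $\mathrm{poly}$ denotes a quantity bounded by a power of $k$ whose exponent is an absolute constant not depending on $\gamma_0$. Its value may change from line to line. We choose $\gamma_0$ last, so small that each of the finitely many such quantities is at most $n^{1/100}$. We always take $n$, and hence $k$, to be large.

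We use the following standard facts [21]. Let $X$ have independent centered entries of sub-Gaussian norm at most $\kappa$, and let $\tau\ge1$. For a fixed vector $p$ and a fixed matrix $P$, each of

$$
|p^TX|\le O(\kappa\tau)\|p\|,\qquad |X^TPX-\mathbb E\,X^TPX|\le O(\kappa^2\tau)\|P\|_F \tag{2}
$$

fails with probability at most $2\exp(-\tau)$. These are consequences of the Hoeffding and Hanson–Wright inequalities. A $1$-Lipschitz function of a standard Gaussian vector deviates from its mean by more than $\tau$ with probability at most $2\exp(-\tau^2/2)$. Except with the same probability, the singular values of an $N\times d$ standard Gaussian matrix lie within $\sqrt d+\tau$ of $\sqrt N$.

Now we define the problems. Take the following independent objects:

- vectors $\chi_0,\dots,\chi_{k-1}\in\{0,1\}^n$, whose entries are independently $1$ with probability $\delta$;
- standard Gaussian vectors $\sigma_k,\ g_0,\dots,g_k,\ g_1',\dots,g_k'\in R^n$;
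- an $n\times r$ standard Gaussian matrix $G$.

Put $\sigma_j=(\chi_j-\delta e)/\sqrt{\delta(1-\delta)}$ for $j<k$, and

$$
x^0=\Theta e-\tfrac12\sigma_0,\qquad M_j=\tfrac12(\sigma_{j-1}-\sigma_j+g_{j-1}+g_j),\qquad S_j=M_j+g_j'\quad(j=1,\dots,k).
$$

Let $M$ and $S$ be the matrices with these columns. The rows of $S$ are independent, with mean $0$ and covariance $2I$. Indeed, the contributions of $\sigma_j$ and $g_j$ to the covariance of adjacent columns cancel. Let $B=(S,G)$, which has full column rank almost surely, and let $\mathcal L$ be its range. The rows of $A$ are a uniformly random orthonormal basis of $\mathcal L^\perp$. We set $b=Ax^0$ and $c=0$.

The point $x^0$ is negative on the support of $\chi_0$. Adding $S_1+\dots+S_j$ moves the negative entries to the support of $\chi_j$, and only $S_k$ removes them. The columns of $G$ are too few to help with feasibility. Their role is to conceal the later columns of $S$.

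**Lemma 3.1** *With probability $1-o(1)$, the following hold.*

*(a) $0\le x^0+Se\le\rho e$.*

*(b) Let $x\ge0$ be within $\ell_1$-distance $\sqrt\delta\,n/100$ of $x^0+\mathcal L$. Let $h_i=\min\{x_i,k^6\}$, and let $B\lambda'$ be the Euclidean projection of $h$ on $\mathcal L$. Then $\lambda'_k\ge1/3$ and $\|\lambda'\|\le2k^6$.*

**Proof:** The entries of $x^0+Se-\Theta e$ are centered Gaussian with variance at most $2k$. A union bound gives (a).

With probability $1-o(1)$, we have

$$
\|B\|\le3\sqrt{kn},\quad \|x^0\|\le2\Theta\sqrt n,\quad \|S_k\|_\infty\le\delta^{-1/2},\quad \|B\lambda\|_1\ge \tfrac n2\|\lambda\|\ \text{ for all }\lambda. \tag{3}
$$

Only the last bound needs comment. Given $M$ and a unit vector $\lambda$, the vector $B\lambda$ is a shifted standard Gaussian vector. So $\mathbb E\|B\lambda\|_1\ge\sqrt{2/\pi}\,n$, and $\|B\lambda\|_1<0.6n$ has probability $\exp(-\Omega(n))$. We take a union bound over a $(1/n)$-net of the sphere, which has size $(3n)^{k+r}=\exp(o(n))$, and use the bound on $\|B\|$.

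Let $\chi$ be the entrywise maximum of $\chi_0,\dots,\chi_{k-1}$. For each $j<k$, the mean of $\chi^T\sigma_j/n$ equals

$$
\omega=\sqrt\delta\,(1-\delta)^{k-1/2}\in[0.99\sqrt\delta,\ \sqrt\delta].
$$

So the mean of $\chi^Tx^0/n$ is at most $\Theta k\delta-\omega/2\le-0.39\sqrt\delta$. For $f\in\{e,\chi,S_k\}$, the vector $B^Tf/n$ has total variance at most $(2r+\mathrm{poly})/n=O(k^{-16})$. By Chebyshev's inequality, with probability $1-o(1)$ we have, for all $\lambda$,

$$
\max\Big\{\frac{|e^TB\lambda|}{n},\ \Big|\frac{\chi^TB\lambda}{n}-\frac\omega2\lambda_k\Big|,\ \Big|\frac{S_k^TB\lambda}{n}-2\lambda_k\Big|\Big\}\le k^{-7}\|\lambda\|, \tag{4}
$$

and also $\chi^Tx^0\le-\sqrt\delta\,n/3$ and $|S_k^Tx^0|\le n/10$.

Let $x'=x^0+B\lambda$ satisfy $\|x-x'\|_1\le\sqrt\delta\,n/100$. Then $\|x'_-\|_1\le\sqrt\delta\,n/100$. From (3), (4) and

$$
\|B\lambda\|_1\le e^TB\lambda+2\|x'_-\|_1+2\|x^0\|_1,
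$$

we get $\|\lambda\|\le9\Theta$. Hence

$$
-\sqrt\delta/100\le\chi^Tx'/n\le-\sqrt\delta/3+\omega\lambda_k/2+o(\sqrt\delta).
$$

This gives $\lambda_k\ge0.6$, and so $S_k^Tx'\ge(1.1-o(1))n$. Since $\|x'\|^2=O(k^3n)$, we have

$$
\|h-x'\|_1\le\|x-x'\|_1+\|x'\|^2/k^6\le\sqrt\delta\,n/50 .
$$

Thus $S_k^Th\ge n$. By (3), $\|\lambda'\|\le2\|h\|/\sqrt n\le2k^6$. Finally, $S_k^Th=S_k^TB\lambda'$ and (4) imply $2\lambda_k'\ge1-2/k$. □

A *query* to a subspace is a pair $(W,h)$ with $W$ symmetric and positive definite. Its *answer* is the point $u$ of the subspace that minimizes $(h-u)^TW(h-u)$.

**Lemma 3.2** *On the problems above, a Newton algorithm with $K$ calls can be simulated by a randomized procedure that receives $x^0$ and makes at most $3K+1$ queries to $\mathcal L$.*

**Proof:** Given $\mathcal L$, the matrix $A$ is a uniformly random isometry from $\mathcal L^\perp$ onto $R^m$. We sample it gradually. Suppose that it has been defined on a subspace $\mathcal N\subset\mathcal L^\perp$.

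To compute $Av$, we project $v$ on $\mathcal L^\perp$ by one query. If the result has a nonzero component orthogonal to $\mathcal N$, we map its direction to a uniformly random unit vector orthogonal to $A\mathcal N$. To compute $A^Tw$, we need at most one uniformly random unit vector in $\mathcal L^\perp\cap\mathcal N^\perp$. One query, applied to a Gaussian vector, provides it. By orthogonal invariance, these answers have the correct joint distribution. The input $b=Ax^0$ is one such product.

For the system (1), let $h=r_c-A^Tr_p-Dr_d$, and let $u$ be the answer to $(D^{-1},h)$. Then $u'=D^{-1}(h-u)\in\mathcal L^\perp$. The solution is $\Delta x=A^Tr_p+u$, $\Delta y=-Au'$ and $\Delta z=r_d+u'$. This takes three queries. □

**Lemma 3.3** *Let a deterministic procedure receive $x^0$ and make $q$ adaptive queries to $\mathcal L$. With probability $1-o(1)$, uniformly over all procedures, every answer $B\lambda$ satisfies $|\lambda_k|\le\sqrt k\,\eta\|\lambda\|$.*

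These lemmas imply Theorem 2.1. We simulate the algorithm by Lemma 3.2, and we add one query to project the vector $h$ of Lemma 3.1(b) formed from its output. We apply Lemma 3.3 for each value of the random numbers. Since $2k^6\sqrt k\,\eta<1/3$, the output is $\epsilon$-feasible with probability $o(1)$ for

$$
\epsilon=\frac{\sqrt\delta}{100\rho}=\frac1{18000\,k^2\ln n}.
$$

We then condition the distribution on the event in Lemma 3.1(a). On this event, $x^*=x^0+Se$ and $(y^*,z^*)=0$ are optimal solutions as required in (i).

In the remainder of this section, we prove Lemma 3.3. We begin by describing the effect of one query.

Let $B'=(S',G')$ be a random $n'\times(k+r')$ matrix that has a density, where $n'>k+r'+1$. Let $(W,h)$, with $h\ne0$, be a query to its range. For $v\ne0$, define

$$
\alpha(v)=\frac{v^TWh}{v^TWv},\qquad z(v)=W(h-\alpha(v)v).
$$

Note that $v^Tz(v)=0$. On the open set $\mathcal V=\{v\neq 0:\alpha(v)>0,\ z(v)\ne0\}$, define

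$$
\zeta(v)=\sqrt{r'}\,\frac{z(v)}{\|z(v)\|},\qquad \Phi(v)=v-\zeta(v),\qquad \kappa(v)=\frac{\sqrt{r'}\,\alpha(v)}{\|z(v)\|}.
$$

Let the columns of $Q=Q(v)$ be an orthonormal basis of $\{v,z(v)\}^\perp$, chosen measurably. Put

$$
W_v=W-\frac{Wvv^TW}{v^TWv},\qquad H=Q^TW_vQ .
$$

The matrix $H$ is positive definite. Differentiation gives

$$
dz=-\alpha W_v\,dv-\frac{Wv}{v^TWv}\,z^Tdv. \tag{5}
$$

**Lemma 3.4** *The map $\Phi$ is one-to-one on $\mathcal V$, and its Jacobian determinant is $\det(I+\kappa H)$. If $f=\Phi(v)$, then*

$$
\zeta=\kappa W(I+\kappa W)^{-1}(h/\alpha-f),\qquad \zeta^Tf=-r',\qquad Q^Tf=0. \tag{6}
$$

**Proof:** Consider maximizing the strictly concave function $h^Tu-\frac12u^TW^{-1}u$ over the convex cone $\{u: f^Tu+\sqrt{r'}\|u\|\le0\}$. At $u=z(v)$, the constraint is active. The gradient of the objective there is $\alpha v=\alpha(f+\zeta)$, a positive multiple of the gradient of the constraint. So $z(v)$ is the unique maximizer. Hence $f$ determines $z$, $\zeta$ and $v=f+\zeta$.

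Let $\Pi$ be the orthogonal projection on $z^\perp$. Since $d\zeta=\sqrt{r'}\,\Pi\,dz/\|z\|$, the derivative of $\Phi$ preserves the component along $z$. By (5), it acts on $z^\perp$ as $I+\kappa\Pi W_v\Pi$. Since $W_vv=0$, its determinant is $\det(I+\kappa H)$. The relations (6) follow from $\zeta=\kappa W(h/\alpha-v)$ and $\zeta^Tv=0$. □

Almost surely, the answer to the query has the unique form

$$
\alpha(v)\,v,\qquad v=S'a+G'\beta\in\mathcal V,\qquad a\in R^k,\qquad\|\beta\|=1,
$$

because the exceptional matrices lie in a proper algebraic set. Let the columns of $\beta_\perp$ be an orthonormal basis of the orthogonal complement of $\beta$. We call the passage from $B'$ to

$$
a,\qquad f=\Phi(v),\qquad B^+=Q^T(S',\,G'\beta_\perp)
$$

a *real step*. By Lemma 3.4, the query and $f$ determine the answer and $Q$.

The range of $B'$ contains $v$ and is orthogonal to $z(v)$. So it is the orthogonal sum of the line through $v$ and $Q\,\mathrm{range}(B^+)$. In any later query, we can first minimize over the coefficient of $v$. What remains is one query to $\mathrm{range}(B^+)$, which can be computed from known quantities. If its vector $h$ is zero, its answer is known, and we ask an arbitrary query with $h\ne0$ in its place.

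Thus the procedure of Lemma 3.3 generates $q$ real steps $(a^t,f^t,B^t)$, starting from $B^0=B$. The matrix $B^t$ has size $(n-2t)\times(k+r-t)$, and the query at step $t$ is a function of $x^0,f^1,\dots,f^{t-1}$. By induction on $t$, all answers to the original queries lie in the span of the vectors $Sa^t+Gu^t$. Here $u^1,\dots,u^q$ are the successive vectors $\beta$ written in the original coordinates, and they are orthonormal.

We say that $a^t$ is *admissible* if

$$
|a^t_l|\le\eta\quad\text{for every } l>2t .
$$

Suppose that all $a^t$ are admissible, and let $\lambda=\sum_t\tau_t(a^t,u^t)$. Since $k>2q$, we have $|\lambda_k|\le\sqrt q\,\eta\|\tau\|\le\sqrt k\,\eta\|\lambda\|$. So it suffices to show that all $a^t$ are admissible with probability $1-o(1)$.

We compare a real step with a *simulated step*, in which $a$ is prescribed. In such a step, we draw a standard Gaussian vector $\xi$ and put

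$$
f=S'a+\xi .
$$

If $f\in\Phi(\mathcal V)$, we recover $v$, $\zeta$ and $Q$ from $f$. We then put $B^+=(Q^TS',G^+)$, where $G^+$ is a new $(n'-2)\times(r'-1)$ standard Gaussian matrix. The step *succeeds* if

$$
f\in\Phi(\mathcal V)\quad\text{and}\quad\|S'^T\zeta\|\le n^{-k}.
$$

**Lemma 3.5** *Let $n-k\le n'\le n$ and $r-k\le r'\le r$. Let $S'$ have independent Gaussian rows with a common covariance $\Gamma$, where $n^{-k}I\preceq\Gamma\preceq I$ and $\|\mathbb ES'\|\le n$. Let $G'$ be standard Gaussian and independent of $S'$. In the simulated step, let $a$ be drawn independently and uniformly from $\{a:a^T\Gamma a\le n\}$. Then, for every query with $h\neq0$ and every measurable set $\mathcal E$ of triples $(a,f,B^+)$,*

$$
\Pr\nolimits_{\rm real}(\mathcal E)\le \exp(-\Omega(r))+n^{O(k^2)}\,\Pr\nolimits_{\rm sim}(\mathcal E\text{ and success})^{1-1/k}.
$$

*The constants do not depend on the query.*

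**Proof:** First we bound $a$ in the real step. Let $T=(G'^TWG')^{-1}G'^TW$. The normal equations give $\alpha\beta=T(h-\alpha S'a)$. Since $TG'=I$, the $r'$ nonzero singular values of $T$ are at least $1/\|G'\|$.

Let $\mathcal U$ be the subspace of the row space of $T$ orthogonal to $h$ and to the columns of $\mathbb ES'$. It is independent of $S'$ and has dimension at least $r'-k-1$. Except with probability $\exp(-\Omega(r))$, we have $\|G'\|\le3\sqrt n$, and for every $a$ the projection of $S'a$ on $\mathcal U$ has norm at least $\sqrt r\,\|\Gamma^{1/2}a\|/2$. Then $\|\beta\|=1$ implies $a^T\Gamma a\le36n/r\le n$. So we may assume that $a^T\Gamma a\le n$ on $\mathcal E$.

Next we compute the distribution of the real step. Put $\ell=k+r'-1$. For arbitrary $a\in R^k$ and a unit vector $\beta$, let

$$
C=(S',G'\beta_\perp),\qquad v=S'a+G'\beta .
$$

The pair $(a,\beta)$ of the real step is the unique solution, with $v\in\mathcal V$, of the $\ell$ equations $C^Tz(v)=0$. At a solution we have $B'^Tz=0$, so the variation of the basis $\beta_\perp$ does not contribute to the derivative of these equations. By (5), their derivative with respect to $(a,\beta)$ is $-\alpha C^TW_vC$, which equals $-\alpha B^{+T}HB^+$.

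For fixed $(a,\beta)$, the linear change of variables from $B'$ to $(C,v)$ preserves volume. For fixed $v$, the equations are linear in $C$, with normal Jacobian $\|z\|^\ell$. We apply the co-area formula on the solution set in these two ways. Writing $\psi$ for the density of $S'$ and $\varphi$ for standard Gaussian densities, we obtain

$$
\Pr\nolimits_{\rm real}(\mathcal E)=\int da\int d\beta\int_{\mathcal V}dv\int_{C^Tz=0}1_{\mathcal E}\ \psi(S')\,\varphi(v-S'a)\,\varphi(G'\beta_\perp)\Big(\frac{\alpha}{\|z\|}\Big)^{\ell}\det(B^{+T}HB^+)\,dC. \tag{7}
$$

We now rewrite the factors of (7). On the domain of integration, $\zeta$ is orthogonal to $v-S'a$. So

$$
\varphi(v-S'a)=\exp(r'/2)\,\varphi(f-S'a).
$$

The factor $\varphi(G'\beta_\perp)$ is $(2\pi)^{-(r'-1)/2}$ times the standard Gaussian density on matrices with columns in $z^\perp$. Let $s_\ell(H)$ be the $\ell$th elementary symmetric function of the eigenvalues of $H$, and put

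$$
\Delta=\frac{\det(B^{+T}HB^+)}{\ell!\,s_\ell(H)} .
$$

Since $\kappa^\ell s_\ell(H)\le\det(I+\kappa H)$, Lemma 3.4 gives

$$
\Big(\frac\alpha{\|z\|}\Big)^\ell\det(B^{+T}HB^+)\,dv\ \le\ \ell!\,(r')^{-\ell/2}\,\Delta\,df .
$$

By Stirling's formula, the product of the constants, including the area of the sphere of the vectors $\beta$, is

$$
\frac{2\pi^{r'/2}}{(r'/2-1)!}\,(2\pi)^{-(r'-1)/2}\exp(r'/2)\ \ell!\,(r')^{-\ell/2}\le n^{O(k)} .
$$

The product $\psi(S')\varphi(f-S'a)$ is the joint density of $(S',f)$ in the simulated step. Given $(a,f)$, the rows of $S'$ are independent and Gaussian with the common covariance

$$
\Gamma^+=(\Gamma^{-1}+aa^T)^{-1}\succeq\Gamma/(1+n).
$$

Hence $S'^Tz/\|z\|$ and $Q^TS'$ are conditionally independent. Let $d_0(a,f)$ be the conditional density of the first of these at $0$, and put $d_0=0$ for $f\notin\Phi(\mathcal V)$. The ellipsoid of the vectors $a$ has volume at most $n^{O(k^2)}$. So (7) yields

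$$
\Pr\nolimits_{\rm real}(\mathcal E)\le n^{O(k^2)}\,\mathbb E_{\rm sim}[\,d_0\,\Delta\,1_{\mathcal E}\,].
$$

For any Gaussian density with covariance $\Gamma^+$, the average of its values at $u$ and $-u$ is at least $\exp(-u^T(\Gamma^+)^{-1}u/2)$ times its value at $0$. Integrating over $\|u\|\le n^{-k-1}$, we see that $d_0\le n^{O(k^2)}\Pr_{\rm sim}(\text{success}\mid a,f)$. By conditional independence,

$$
\Pr\nolimits_{\rm real}(\mathcal E)\le n^{O(k^2)}\,\mathbb E_{\rm sim}[\,\Delta\,1_{\mathcal E}\,1_{\rm success}\,]. \tag{8}
$$

It remains to bound a moment of $\Delta$, which we set to $0$ for $f\notin\Phi(\mathcal V)$. We apply the Cauchy–Binet formula in an eigenbasis of $H$. It shows that $\Delta$ is a convex combination of the squared $\ell\times\ell$ minors of $B^+$ divided by $\ell!$, with weights determined by $f$. Each squared minor is at most $\|S'\|^{2k}$ times the Gram determinant of $r'-1$ standard Gaussian vectors in $R^\ell$. Given $(a,f,S')$, this Gram determinant is distributed as a product of independent chi-square variables $X_j$ with $j=k+1,\dots,\ell$ degrees of freedom. We have

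$$
\mathbb E(X_j/j)^k=\prod_{i=0}^{k-1}(1+2i/j)\le\exp(k^2/j).
$$

Minkowski's inequality therefore gives

$$
(\mathbb E\Delta^k)^{1/k}\le n^k\big(\mathbb E\|S'\|^{2k^2}\big)^{1/k}\le n^{O(k)} .
$$

Hölder's inequality applied to (8) completes the proof. □

We next run the procedure with simulated steps only. Let $Q_t$ be the product of the first $t$ matrices $Q$, and let $Q_0=I$. The first $k$ columns of $B^t$ are $Q_t^TS$. So we can realize the steps by

$$
f^t=Q_{t-1}^T\hat f^t,\qquad \hat f^t=Sa^t+\xi^t,
$$

with independent standard Gaussian vectors $\xi^t\in R^n$. By (6), $Q_t^T\hat f^s=0$ for $s\le t$.

**Lemma 3.6** *Let $t\le q$, and fix $a^1,\dots,a^t$ of norm at most $n^{k/2}$. Suppose that $a^1,\dots,a^{t-1}$ are admissible and $a^t$ is not. Then the first $t$ simulated steps all succeed with probability at most $\exp(-k^5)$.*

**Proof:** We use (2) with $\tau=k^6$. We will do so at most $n^{O(k)}\le\exp(O(k^2))$ times, so all the resulting bounds hold together except with probability $\exp(-k^5)$. They include that every entry of the vectors $\sigma_j$, $g_j$, $g_j'$ and $\xi^s$ is at most $\mathrm{poly}$ in absolute value. We show that these bounds contradict success.

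Suppose that the steps succeed. We multiply the vectors $\zeta$ and $h$ of step $t$ by $Q_{t-1}$ and keep their names. Let $r'=r-t+1$. By (6), for some $\kappa,\alpha>0$,

$$
\zeta=P_\kappa(h/\alpha-\hat f^t),\qquad P_\kappa=Q_{t-1}\,\kappa W(I+\kappa W)^{-1}Q_{t-1}^T,\qquad 0\preceq P_\kappa\preceq I. \tag{9}
$$

Moreover $\zeta^T\hat f^t=-r'$, and $\zeta^T\hat f^s=0$ for $s<t$. Since $\|S^T\zeta\|\le n^{-k}$, we have

$$
\|\zeta\|^2=r',\qquad \zeta^T\xi^t\le-r'+1,\qquad|\zeta^T\xi^s|\le1\quad(s<t). \tag{10}
$$

*The distribution of the later columns.* Put $J=2t-2$. Let $\mathcal F$ be generated by the vectors $\sigma_j,g_j,g_j'$ with $j\le J$ and by $\hat f^1,\dots,\hat f^{t-1}$. It determines $W$, $h$ and $Q_{t-1}$. Let $V$ have the columns

$$
V_{J+1}=S_{J+1}-\tfrac12(\sigma_J+g_J),\qquad V_l=S_l\quad(l\ge J+2).
$$

The matrix $V$ is independent of the vectors with $j\le J$. Its rows are independent and centered, with covariance $\Sigma=\mathrm{diag}(3/2,2,\dots,2)$ and sub-Gaussian norm $\mathrm{poly}$.

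Let $F=(a^s_l)_{l>J,\,s<t}$. By admissibility, its entries are at most $\eta$ in absolute value. The information on $V$ contained in $\mathcal F$ is exactly

$$
Y=VF+(\xi^1,\dots,\xi^{t-1}).
$$

We may assume that the entries of $Y$ are at most $\mathrm{poly}$ in absolute value. Let $\theta_i$ be $F$ times the transpose of the $i$th row of $Y$. Then $\|\theta_i\|\le\mathrm{poly}\cdot\eta$.

Given $\mathcal F$, the rows of $V$ remain independent. Relative to its original distribution, row $i$ has a density proportional to $\exp(u^T\theta_i-\|F^Tu\|^2/2)$. By Taylor's formula, this density differs from $1+u^T\theta_i$ by at most $\mathrm{poly}\cdot\eta^2$ in $L^2$. The Cauchy–Schwarz inequality now shows that the rows still have sub-Gaussian norm $\mathrm{poly}$, and it gives the following estimates.

1. The entries of $\bar V=\mathbb E[V\mid\mathcal F]$ differ from those of $YF^T\Sigma$ by at most $\mathrm{poly}\cdot\eta^2$.
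2. The conditional covariance $\Sigma^i$ of row $i$ satisfies $\|\Sigma^i-\Sigma\|\le\mathrm{poly}\cdot\eta$.
3. For $l\ge J+3$, we have $|\Sigma^i_{l,J+1}|\le\mathrm{poly}\cdot\eta^2$.

For the third estimate, note that the entries of an original row $u$ are linear forms in independent centered variables, and that $u_l$ and $u_{J+1}$ have no variable in common. So $\mathbb E[u_lu_{J+1}u_j]=0$ for every $j$, and the term of first order vanishes.

By (10), $\|Y^T\zeta\|\le\mathrm{poly}\cdot(\sqrt{rn}\,\eta+1)$. So the first estimate gives

$$
\|\bar V^T\zeta\|\le\mathrm{poly}\cdot(\sqrt{rn}\,\eta^2+\eta)\le\sqrt r/2 .
$$

Put $\tilde V=V-\bar V$. Using $\|S^T\zeta\|\le n^{-k}$ again, we obtain

$$
|\tilde V_l^T\zeta|\le\sqrt r\qquad(l\ge J+2). \tag{11}
$$

*A net for $\kappa$ and $\alpha$.* We have $\|\hat f^t\|\le n^{k-1}$, so $\|P_\kappa h/\alpha\|\le n^k$ by (9). The matrices $P_\kappa$ have a common eigenbasis, and their eigenvalues are monotone in $\kappa$. So the curve $\kappa\mapsto P_\kappa$ has length at most $n$. In that basis, each coordinate of $P_\kappa h/\|P_\kappa h\|$ has constant sign, and its square is a rational function of $\kappa$ of degree $O(n)$. So this second curve has length $O(n^2)$.

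Hence the possible pairs $(P_\kappa,P_\kappa h/\alpha)$ have an $n^{-2k}$-net of size $n^{O(k)}$ that is determined by $\mathcal F$. Passing to a nearest pair in the net changes $\zeta$ by at most $n^{-k}$.

Write $a=(a^t_l)_{l>J}$, $\xi=\xi^t$ and $w=\tilde Va+\xi$. The vector $\hat f^t-w$ is determined by $\mathcal F$. So by (9), (10) and (11), one of $n^{O(k)}$ pairs $(P,p)$ determined by $\mathcal F$, with $0\preceq P\preceq I$, is such that $\zeta'=p-Pw$ satisfies

$$
\|\zeta'\|\le2\sqrt r,\qquad\xi^T\zeta'\le-r/2,\qquad|\tilde V_l^T\zeta'|\le2\sqrt r\quad(l\ge J+2). \tag{12}
$$

*The contradiction.* We condition on $\mathcal F$ and fix $(P,p)$. The vector $p-P\tilde Va=\zeta'+P\xi$ is independent of $\xi$, and under (12) its norm is at most $\mathrm{poly}\cdot\sqrt n$. By (2),

$$
\xi^T\zeta'=\xi^T(p-P\tilde Va)-\xi^TP\xi\ge-\mathrm{tr}P-\mathrm{poly}\cdot\sqrt n .
$$

So (12) implies

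$$
\mathrm{tr}P\ge r/4,\qquad\|P\|_F\ge r/(4\sqrt n)\ge n^{0.48}. \tag{13}
$$

Let $\nu^2=1+\|a\|^2$. The entries of $w$ are independent and centered, with variance at least $\nu^2$ and sub-Gaussian norm $\mathrm{poly}\cdot\nu$. By (2) and (13),

$$
\|\zeta'\|^2\ge\|p\|^2-\mathrm{poly}\cdot\nu\|p\|+\nu^2\|P\|_F^2-\mathrm{poly}\cdot\nu^2\|P\|_F\ge\tfrac12\big(\|p\|^2+\nu^2\|P\|_F^2\big).
$$

Hence $\|p\|+\nu\|P\|_F\le4\sqrt r$, and $\nu\le16\sqrt{n/r}\le\mathrm{poly}$.

Let $\bar\Sigma=\sum_iP_{ii}\Sigma^i/\mathrm{tr}P$. This is a convex combination, so it satisfies the second and third estimates above. The conditional mean of $\tilde V_l^TPw$ is $(\bar\Sigma a)_l\,\mathrm{tr}P$. Applying (2) to $\tilde V_l$ and to $\tilde V_l\pm w/\nu$, we get

$$
|\tilde V_l^T\zeta'+(\bar\Sigma a)_l\,\mathrm{tr}P|\le\mathrm{poly}\cdot(\|p\|+\nu\|P\|_F)\le\mathrm{poly}\cdot\sqrt r .
$$

By (12) and (13), $|(\bar\Sigma a)_l|\le\mathrm{poly}/\sqrt r$ for $l\ge J+2$. The second estimate and $\|a\|\le\mathrm{poly}$ first give $|a_l|\le\mathrm{poly}\cdot\eta$ for $l\ge J+2$. We substitute this bound and use the third estimate for the coordinate $J+1$. For $l\ge J+3=2t+1$, we obtain

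$$
|a_l|\le\mathrm{poly}\cdot(r^{-1/2}+\eta^2)\le\eta .
$$

So $a^t$ is admissible, contrary to the hypothesis. □

**Proof of Lemma 3.3:** For $0\le t\le q$, consider the experiment in which the first $t$ steps are simulated and the others are real. At a simulated step $s$, we draw $a^s$ uniformly from $\{a:a^T\Gamma_{s-1}a\le n\}$, where

$$
\Gamma_s^{-1}=I+\sum_{j\le s}a^j(a^j)^T .
$$

This sequence of vectors is independent of the problem and of the vectors $\xi^s$. By induction, $\Gamma_s^{-1}\preceq(1+n)^sI$. So $\Gamma_s\succeq n^{-k}I$ and $\|a^s\|\le n^{k/2}$.

Let $\pi_t$ be the probability that $\|M\|\le n$, all $t$ simulated steps succeed, and one of $a^1,\dots,a^q$ is not admissible. Since $\|M\|\le n$ with probability $1-o(1)$, we must show that $\pi_0=o(1)$. By Lemma 3.6, applied at the first index that is not admissible, $\pi_q\le\exp(-k^5)$.

Condition on all the vectors $\sigma_j$ and $g_j$, on $(a^j,f^j)_{j\le s}$, and on the success of $s$ simulated steps. We claim that $Q_s^TS$ then has independent Gaussian rows with covariance $\Gamma_s$, and that its mean is $Q_s^TM\Gamma_s$.

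This is clear for $s=0$. Suppose that a matrix $S'$ has mean $M'$ and row covariance $\Gamma$. Observing $f=S'a+\xi$ changes the covariance to $\Gamma^+$ and the mean to $(M'\Gamma^{-1}+fa^T)\Gamma^+$. Multiplication by $Q^T$ removes the term with $f$, by (6). Given $f$, success depends only on $S'^T\zeta$, which is independent of $Q^TS'$. This proves the claim.

So Lemma 3.5 applies at step $t$, conditionally on the past. We take for $\mathcal E$ the set of triples for which the sequence $a^1,\dots,a^q$, completed by real steps from $B^+$, has a member that is not admissible. Averaging over the past and using Jensen's inequality, we obtain

$$
\pi_{t-1}\le\exp(-\Omega(r))+n^{O(k^2)}\pi_t^{1-1/k}.
$$

Since $(1-1/k)^q\ge1/2$, $r\ge k^6$ and $\ln n\le k$, it follows that

$$
\pi_0\le n^{O(k^3)}\exp(-k^5/2)=o(1).\qquad\square
$$

This completes the proof of Theorem 2.1.

## 4 An algorithm with $O(\epsilon^{-1/2})$ Newton systems

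In this section, we show that the exponent of $K$ in Theorem 2.1 cannot be improved. As in [16], we do not assume that optimal solutions exist.

The inner loop of the algorithm is the Peaceman–Rachford iteration [14] for the equations of the path of centers. Lin, Ma, Ye and Zhang [13] apply a splitting method to these equations, and Jiang, Kyng and Zöcklein [10] use the same fixed-point form as we do. Xiong and Freund [23] rescale a first-order method at a point of the path. Our scaling matrix is the square root of the usual one, and this removes $n$ from the bound.

By dividing $b$ and $c$ by $\rho$, we assume $\rho=1$. Let

$$
\mathcal M=\{(x,z):Ax=b,\ A^Ty+z=c\text{ for some }y\}.
$$

Finding $(x,z)\in\mathcal M$ with a prescribed value of $x+Dz$ is one system (1). On $\mathcal M$, the gap $x^Tz=c^Tx-b^Ty$ is an affine function.

For $\epsilon\in(0,1)$, put $\phi(i)=2^i+2i-1$, and let $N$ be the least positive integer with $2^{\phi(N)}\ge16/\epsilon$. Define

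$$
\mu_j=\min\{1,\ 2^{\phi(N-j)}\epsilon/16\},\qquad k_j=\lceil\sqrt{\mu_{j-1}}/\mu_j\rceil,\qquad\theta_j=\frac{\mu_j}{2\mu_{j-1}}.
$$

Then $1=\mu_0>\mu_1>\dots>\mu_N=\epsilon/16$.

**An algorithm with square-root scaling**

**Step 1:** Compute $(x^0,z^0)\in\mathcal M$ with $x^0+z^0=0$. If $\|x^0\|>\sqrt n$, stop. Let $u^0=v^0=e$ and $j=1$.

**Step 2:** Let $T=\mathrm{diag}((u_i^{j-1}/v_i^{j-1})^{1/4})$ and $s^0=0$.

**Step 3:** For $t=0,\dots,k_j-1$, let $\xi^t,\zeta^t>0$ be the vectors with

$$
\xi_i^t\zeta_i^t=\mu_j\quad(i=1,\dots,n),\qquad T^{-1}\xi^t-T\zeta^t=s^t .
$$

Compute $(\hat x^t,\hat z^t)\in\mathcal M$ with $\hat x^t+T^2\hat z^t=\xi^t+T^2\zeta^t$, and put $s^{t+1}=T^{-1}\hat x^t-T\hat z^t$.

**Step 4:** Let $d=s^{k_j}/(2k_j)$. If $k_j\|d\|^2>4n\mu_j$, stop.

**Step 5:** Let $(\bar x,\bar z,u^j,v^j)$ be the average of $(\hat x^t,\hat z^t,\xi^t,\zeta^t)$ over $t$, and let

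$$
(x^j,z^j)=\theta_j(x^{j-1},z^{j-1})+(1-\theta_j)(\bar x,\bar z).
$$

**Step 6:** If $j=N$, output $(x^N,z^N)$. Otherwise replace $j$ by $j+1$ and return to Step 2.

**Theorem 4.1** *The algorithm solves at most $23\epsilon^{-1/2}+N+1$ Newton systems. They use at most $N\le\lceil\log_2\log_2(16/\epsilon)\rceil$ different matrices $D$, all diagonal. If it stops at Step 1 or Step 4, then no optimal solutions satisfy $\|(x^*,z^*)\|_\infty\le\rho$. Otherwise its output $(x,z)\in\mathcal M$ satisfies*

$$
\|(x,z)_-\|_1\le\epsilon n\rho,\qquad x^Tz\le\epsilon n\rho^2 .
$$

*In particular, $x_+$ is $\epsilon$-feasible.*

The count follows from $k_j\le1+4\epsilon^{-1/2}\,2^{3/2-(N-j)}$. We prove the other assertions in two lemmas.

The Cauchy–Schwarz inequality gives $u_i^jv_i^j\ge\mu_j$. From Step 3, we have

$$
\begin{aligned}
s^{t+1}-s^t&=2T^{-1}(\hat x^t-\xi^t)=-2T(\hat z^t-\zeta^t),\\
4(\hat x^t)^T\hat z^t&=4n\mu_j+\|s^t\|^2-\|s^{t+1}\|^2 .
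\end{aligned}
$$

We average over $t$ and use that the gap is affine. This gives

$$
\bar x=u^j+Td,\qquad\bar z=v^j-T^{-1}d,\qquad\bar x^T\bar z=n\mu_j-k_j\|d\|^2. \tag{14}
$$

**Lemma 4.2** *If there are optimal solutions with $\|(x^*,z^*)\|_\infty\le1$, the algorithm does not stop at Step 1 or Step 4.*

**Proof:** The vectors $x^0-x^*$ and $z^0-z^*$ are orthogonal, so their sum and their difference have the same norm. Hence $2\|x^0\|\le\|x^*+z^*\|+\|x^*-z^*\|\le2\sqrt n$.

Let $E_j=(x^*)^Tv^j+(z^*)^Tu^j\ge0$. We show by induction that $E_j\le2n\mu_j$, which holds for $j=0$. Put $s^*=T^{-1}x^*-Tz^*$. Since $x^*$ and $z^*$ are complementary and bounded by $e$,

$$
\|s^*\|^2=\sum_i\frac{(x_i^*)^2v_i^{j-1}+(z_i^*)^2u_i^{j-1}}{\sqrt{u_i^{j-1}v_i^{j-1}}}\le\frac{E_{j-1}}{\sqrt{\mu_{j-1}}}\le2n\mu_jk_j .
$$

As in Lemma 3.3 of [16], we use the orthogonality $(\bar x-x^*)^T(\bar z-z^*)=0$. Together with (14), it gives

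$$
E_j+k_j\|d\|^2=n\mu_j+d^Ts^*\le n\mu_j+\frac{k_j\|d\|^2}2+\frac{\|s^*\|^2}{2k_j}.
$$

Thus $E_j+k_j\|d\|^2/2\le2n\mu_j$. This completes the induction, and it shows that the algorithm passes Step 4. □

**Lemma 4.3** *If the algorithm has not stopped, then $(x^j)^Tz^j\le2n\mu_j$ and*

$$
\omega_j:=\|(u^j/2-x^j)_+\|_1+\|(v^j/2-z^j)_+\|_1\le16n\mu_j .
$$

**Proof:** For $j=0$, we have $(x^0)^Tz^0\le0$ and $\omega_0\le n+\|x^0\|_1\le2n$. The bound on the gap follows by induction from (14) and the choice of $\theta_j$.

Since $\theta_j\le1/2$, (14) gives

$$
u_i^j/2-x_i^j\le\theta_j(u_i^{j-1}/2-x_i^{j-1})+\big(T_{ii}|d_i|-\theta_ju_i^{j-1}/2\big).
$$

By the inequality $a-b\le a^2/(4b)$ for $b>0$, the last bracket is at most

$$
\frac{T_{ii}^2d_i^2}{2\theta_ju_i^{j-1}}\le\frac{d_i^2}{2\theta_j\sqrt{\mu_{j-1}}}.
$$

The same bound holds for the dual variables. Using the test of Step 4 and the definitions of $k_j$ and $\theta_j$, we obtain

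$$
\omega_j\le\theta_j\omega_{j-1}+\frac{\|d\|^2}{\theta_j\sqrt{\mu_{j-1}}}\le8n\mu_j+8n\mu_j.\qquad\square
$$

Since $\|(x^N,z^N)_-\|_1\le\omega_N$, Theorem 4.1 follows.

Finally we combine the two theorems. Let $K(\epsilon)$ be the least number of calls with which a Newton algorithm finds an $\epsilon$-feasible point, with probability at least $1/2$, on all pairs of all dimensions having optimal solutions with $\|(x^*,z^*)\|_\infty\le\rho$. We apply Theorem 2.1 with $n=\lceil\epsilon^{-1/\gamma_0}\rceil$ and $K=\lfloor\sqrt{\gamma_1/(\epsilon\ln n)}\rfloor$. As $\epsilon\to0$, we obtain

$$
\Omega\Big(\frac1{\sqrt{\epsilon\ln(1/\epsilon)}}\Big)\le K(\epsilon)\le O\Big(\frac1{\sqrt\epsilon}\Big).
$$
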